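# Constant versus Exponential: A Separation Between Local and Global Rewards in Cooperative Multi-Agent Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Cooperative multi-agent reinforcement learning (MARL) is often faster when the learner sees every agent's reward instead of their sum. We show that the difference in sample complexity can be constant versus exponential. We consider discounted problems in which each agent's share of the optimal $Q$-function is a bounded-size table over known local variables. We also require the $Q$-Summation Maximization (QSM) condition, for the optimal policy and at reachable states. The dynamics are otherwise arbitrary. With local rewards, we reach any fixed per-agent accuracy using a number of samples independent of the number of agents $n$. With the global reward, every learner needs $2^{\Omega(n)}$ samples in the worst case to reach a small constant per-agent accuracy. This holds for every fixed discount factor, even when local state spaces are bounded and each local reward is deterministic and known up to one bit. If rewards are summed over blocks of $b$ agents, the complexity is $2^{\Theta(b)}$. Our results concern samples rather than computation, and allow centralized execution.

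## 1 Introduction

In cooperative MARL, a team of agents learns to maximize a common return. Since the joint action space is exponential in the size of the team, many algorithms represent the team's $Q$-function through small per-agent components (Sunehag et al. 2018; Rashid et al. 2018). These components are usually trained from one global reward, and the learner must work out who earned it.

Local rewards remove this difficulty. Consider a company that records only its total profit. A gain in one department that is offset by a loss in another leaves no trace in that record, although it may show exactly where the company should invest. We ask how much experience is needed to make up for the missing breakdown.

Bagnell and Ng (2005) gave the classical answer. In their distributed MDPs, $O(\log n)$ samples suffice with local rewards, while a global reward requires roughly linearly many. Zohar, Mannor and Tennenholtz (2022) argued for an exponential benefit. They introduced the QSM condition, under which the blocks of a partition of the agents can all maximize their values at once, and proposed that it splits learning into one small problem per block. Their formal evidence is a regret bound for a linear bandit, compared with an algorithm that treats all joint actions separately. That comparison does not separate the two kinds of feedback. The total reward of their bandit is linear in polynomially many parameters, so the algorithm of Abbasi-Yadkori, Pál and Szepesvári (2011) already has polynomial regret from the global reward.

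We prove that the exponential benefit does arise in sequential problems. Our setting has two assumptions: the components of the optimal $Q$-function are local, and QSM holds for the optimal policy at reachable states. The table gives the worst-case sample complexity for bounded locality, a fixed discount factor and a small constant per-agent error.

| Observed reward | QSM for single agents | Samples |
|---|---|---|
| One per agent | assumed | $O(1)$ |
| One per block of $b$ agents | assumed | $2^{\Theta(b)}$ |
| One for the team | assumed | $2^{\Theta(n)}$ |
| One per agent | not assumed | $2^{\Omega(n)}$ |

We first give an algorithm for local rewards that competes with the optimal centralized policy (Section 3). It tolerates errors in both assumptions, and needs only a list of candidate blocks containing a QSM partition. We then prove our main result, an unconditional exponential lower bound for the global reward (Section 4). Its instances have bounded local states and nonlocal dynamics. A variant has bounded-degree networked dynamics, large local states and a logarithmic effective horizon, and separates $\mathrm{polylog}(n)$ from $2^{\Omega(n)}$ (Section 4.3).

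## 2 Preliminaries

A multi-agent MDP has agents $\mathcal V=[n]$, a finite state space $\mathcal S$, a finite action space $\mathcal A=\prod_i\mathcal A_i$, a transition kernel $P$, an initial distribution $\mu$ and a discount factor $\gamma\in(0,1)$. We write $H=1/(1-\gamma)$. A state is *reachable* if some policy visits it with positive probability from $\mu$. The learner does not know the set of reachable states.

The learner observes states, chooses joint actions, and may restart from $\mu$. It eventually outputs a policy $\hat\pi$. It is *$\varepsilon$-accurate* on a family of MDPs if
$$\mathbb E\big[V^*(\mu)-V^{\hat\pi}(\mu)\big]\le \varepsilon n$$
on every member. Its *cost* is its largest expected number of transitions over the family. Our lower bounds also allow resets to previously visited states.

### 2.1 Reward Decomposition

Agent $i$ earns a reward $\hat r_i\in[-1,1]$ with mean $r_i(s,a)$, and the team maximizes the discounted sum of all rewards. With *local rewards* the learner observes each $\hat r_i$. With the *global reward* it observes only $\sum_i\hat r_i$.

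Fix a deterministic optimal policy $\pi^*$, and let $Q_i^*$ be its $Q$-function for the reward $r_i$. Then $Q^*=\sum_iQ_i^*$. For a block $J\subseteq\mathcal V$, we write $Q_J^*$, $r_J$ and $\hat r_J$ for the sums over $J$.

Each agent has a known feature map $\phi_i$ on $\mathcal S$ and a known *scope* $N_i\subseteq\mathcal V$ containing $i$. Put
$$x_i(s,a)=(\phi_i(s),a_{N_i}),\qquad x_J=(x_i)_{i\in J},\qquad N_J=\bigcup_{i\in J}N_i.$$
The standard example is a neighborhood $N_i$ in a graph, with $\phi_i(s)=s_{N_i}$.

**Assumption 1 (Local values, tolerance $\xi$).** There are tables $q_i$ such that $|Q_i^*(s,a)-q_i(x_i(s,a))|\le\xi$ for all $i$, all reachable $s$ and all $a$.

We call an instance *$\Delta$-local* if Assumption 1 holds with $\xi=0$, all action sets, feature ranges and scopes have size at most $\Delta$, and every agent lies in at most $\Delta$ scopes.

### 2.2 $Q$-Summation Maximization (QSM)

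**Definition 1 (QSM, tolerance $\xi$).** A partition $\mathcal P$ of $\mathcal V$ satisfies QSM if, for every $J\in\mathcal P$ and reachable $s$,
$$\max_aQ_J^*(s,a)\le Q_J^*(s,\pi^*(s))+\xi|J|.$$

We call the case $\xi=0$ *exact*. It is equivalent to
$$\max_a\sum_{i}Q_i^*(s,a)=\sum_{J\in\mathcal P}\max_aQ_J^*(s,a).$$
Zohar et al. require this identity for every policy and every state. We require it only for $\pi^*$ and at reachable states. This makes our upper bound more general, and it matters for our lower bound (Appendix A).

## 3 Value Partitions with Local Rewards

Under exact QSM, $Q_J^*$ is also the optimal $Q$-function for the reward $r_J$ alone. A block can therefore test an optimistic estimate of its value by briefly taking control of its scope and acting selfishly. We call this a *probe*. Starting probes at states that the team visits corrects the estimates where they affect the team's decisions. Blocks with disjoint scopes can probe simultaneously.

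### 3.1 Probing $Q$-Learning

The algorithm receives a family $\mathcal J$ of candidate blocks. The family is colored with $\chi$ colors so that distinct blocks of one color have disjoint scopes $N_J$. Let $X$ bound the number of values of each $x_J$. Every candidate keeps a table $U_J$ indexed by $x_J$, and we abbreviate $U_J(x_J(s,a))$ to $U_J(s,a)$. Set
$$h=\lceil 2H\rceil,\qquad \beta=\frac{1+\gamma}{2},\qquad \iota=\log(2XT^2),\qquad B_J=H|J|,$$
$$\alpha_k=\frac{h+1}{h+k},\qquad \eta_{J,k}=2B_J\sqrt{\frac{h\iota}{k}}+2\xi|J|,\qquad W_J(s)=\min\Big\{B_J,\max_aU_J(s,a)\Big\}.$$
Ties are always broken by a fixed rule.

**Algorithm 1: Probing $Q$-learning**

Initialize $U_J\equiv B_J$ for every $J\in\mathcal J$. For episodes $t=1,\dots,T$:

1. Define $\pi_t(s)\in\arg\max_a\min_{\mathcal P'}\sum_{J\in\mathcal P'}U_J(s,a)$, where $\mathcal P'$ ranges over the partitions of $\mathcal V$ contained in $\mathcal J$.
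2. Independently draw a uniform color and integers $\tau,\sigma\ge0$, with $\Pr(\tau=j)=(1-\gamma)\gamma^j$ and $\Pr(\sigma=j)=(1-\beta)\beta^j$.
3. Restart from $\mu$ and follow $\pi_t$ at times $0,\dots,\tau$.
4. At times $\tau+1,\dots,\tau+\sigma$, play an action that maximizes $U_J(s,\cdot)$ for every $J$ of the drawn color.
5. Let $(s,a,\hat r,s')$ be the transition at time $\tau+\sigma$. For every $J$ of the drawn color, if this is the $k$-th update of the entry $x_J(s,a)$, set
$$U_J(s,a)\leftarrow(1-\alpha_k)U_J(s,a)+\alpha_k\big(\hat r_J+\gamma W_J(s')+\eta_{J,k}\big).$$

Return $\hat\pi=\pi_t$ for a uniformly random $t\in[T]$.

### 3.2 Sample Complexity

**Theorem 1.** *Suppose Assumption 1 holds and some partition $\mathcal P\subseteq\mathcal J$ satisfies QSM, both with tolerance $\xi$. For any transition kernel, Algorithm 1 uses at most $3HT$ transitions in expectation, and*
$$\frac1n\,\mathbb E\big[V^*(\mu)-V^{\hat\pi}(\mu)\big]\le 75H^{7/2}\sqrt{\frac{\chi X\log(2XT^2)}{T}}+20H^2\xi .$$

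All proofs are in Appendix B. For a $\Delta$-local instance with exact QSM for the singleton partition, we may take $X\le\Delta^{\Delta+1}$ and, by greedy coloring, $\chi\le\Delta^2$. Accuracy $\varepsilon$ then costs $\widetilde O_\Delta(H^8/\varepsilon^2)$, with no dependence on $n$.

The algorithm is not told $\mathcal P$. For example, join two agents when their scopes meet, and let $\mathcal J$ contain all connected sets of at most $b$ agents. On $\Delta$-local instances, $\chi$ and $X$ are then bounded in terms of $\Delta$ and $b$. The cost remains independent of $n$ whenever some partition into such sets satisfies exact QSM.

## 4 Global Reward

It is natural to try to recover the local rewards from their sum and then apply Theorem 1. Zohar et al. recover them by regression. The next theorem shows that, in the worst case, no use of the global reward is sample efficient.

**Theorem 2.** *For every $\gamma\in(0,1)$ there are constants $\Delta,n_0$ and $c,\varepsilon_0>0$ such that, for each $n\ge n_0$, there is a family of $n$-agent MDPs with the following properties.*

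1. *All members share their state and action spaces, initial state, features and scopes. The state space is $\prod_i\mathcal S_i$ with $|\mathcal S_i|\le\Delta$, and $\phi_i(s)=s_i$.*
2. *Each local reward is a deterministic function of $s_i$, and is one of two known functions.*
3. *Every member is $\Delta$-local and satisfies exact QSM (Definition 1) with the singleton partition.*
4. *Every $\varepsilon_0$-accurate learner that observes only the global reward has cost at least $2^{cn}$, even if it knows the family.*

By Theorem 1, local rewards make the cost on this family a constant depending only on $\gamma$.

### 4.1 The Environment

There is a hidden set of *productive* agents, with indicator vector $\theta$. Agents hold stakes, and only the stakes of productive agents have value. At each step the team can protect a limited number of stakes, and the others are lost. If it protects many productive agents, their stakes are paid out. Otherwise the environment exchanges the surviving stakes for new stakes and a vector of payments. The exchange preserves every agent's value, but the sum of the payments reveals nothing about $\theta$.

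The first lemma makes such an exchange possible.

**Lemma 1 (Hidden family).** *For every $M\ge2$ there are integers $\Lambda,D_0$ such that the following holds for all large $n$, with $u=\lfloor n/\Lambda\rfloor$. There exist:*

- *an integer $m\in[2u,n/6]$ and a nonempty set $\Theta\subseteq\{0,1\}^n$ of vectors of weight $m$;*
- *a $0/1$ matrix $\Phi$ with $n$ columns and at most $n$ rows, having no zero column and at most $D_0$ ones in each row and column;*
- *a set $Y\subseteq[-2M-2,\,2M+2]$ with $0\in Y$ and $|Y|\le D_0$;*

*such that:*

*(a) $\Phi\theta$ is the same for all $\theta\in\Theta$.*

*(b) If $p\in\{0,1\}^n$ has weight at most $2m$ and $\theta$ is uniform in $\Theta$, then $\Pr(\langle p,\theta\rangle>u)\le2^{-u}$.*

*(c) If $z\in[0,M]^n$ has at most $2u$ nonzero entries, then some vector $y(z)$ with entries in $Y$ satisfies $z-\Phi^\top y(z)\in[1,2]^n$.*

The second lemma enforces the limit on protection through local actions. Given a graph, let each agent choose one neighbor to help, or nobody. An agent is *protected at level $k$* if at least $\lceil n/(2k)\rceil$ neighbors help it.

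**Lemma 2 (Protection).** *For all large $n$ there is a regular graph on $[n]$, of degree $36\Lambda$ and diameter $O(\log n)$, with the following properties for $k\in\{m,u\}$. Every joint action protects at most $2k$ agents at level $k$. Every set of at most $k$ agents is exactly the protected set of some joint action.*

Take $M=2/\gamma^2$. For $\theta\in\Theta$ we define an MDP $\mathcal M_\theta$, whose actions are those of Lemma 2. The state of agent $i$ is $(f,g_i,w_i)$, consisting of a common phase $f\in\{0,1\}$, a stake $g_i\ge0$ and a payment $w_i$. Its reward is
$$r_i=\theta_iw_i .$$
Initially $f=0$, $g=\mathbf 1$ and $w=0$.

Given an action, let $p$ indicate the agents protected at level $m$ if $f=0$, and at level $u$ if $f=1$. Put $z_i=g_ip_i/\gamma$. The next state $(f',g',w')$ is as follows.

- **Continue.** If $f=0$ and $\langle p,\theta\rangle\le u$, it is $(1,z,0)$.
- **Pay out.** If $f=0$ and $\langle p,\theta\rangle>u$, it is $(1,0,z)$.
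- **Exchange.** If $f=1$, then $f'=0$ and $w'=\Phi^\top y(z)$. The stakes $g_i'\in\{1,2\}$ are drawn independently with means $z_i-w_i'$.

In phase 1, $z$ lies in $[0,M]^n$ and has at most $2u$ nonzero entries, so the exchange is well defined. At tuples of local states that these rules never produce, the kernel is arbitrary. We always have $|w_i|\le M$, and we divide rewards by $M$ at the end to place them in $[-1,1]$.

Until a payout occurs, every $\theta\in\Theta$ explains the observed global rewards exactly. Regression can thus reach zero loss without learning anything about which agents are productive.

### 4.2 Partition Feedback

Zohar et al. also consider one reward signal per block of a partition. Theorems 1 and 2 determine how the cost grows with the block size.

**Corollary 1.** *Fix $\gamma$ and the constants of Theorem 2. Let $b\ge n_0$ divide $n$, and suppose the learner observes the reward totals of a fixed partition into blocks of size $b$. On $\Delta$-local instances with exact QSM for the singleton partition, the least cost of an $\varepsilon_0$-accurate learner is $2^{\Theta(b)}$. The implied constants depend only on $\gamma$.*

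### 4.3 Networked Dynamics

In $\mathcal M_\theta$, an agent's next state may depend on the whole team. We can make the dynamics local by enlarging the local states.

**Proposition 1.** *For all large $n$ there is a family of MDPs with $H=O(\log n)$, rewards $r_i(s_i)$, and dynamics*
$$P(s'\mid s,a)=\prod_iP_i(s_i'\mid s_{N_i},a_i),$$
*where the $N_i$ are the closed neighborhoods of a known bounded-degree graph. Its local state spaces have size exponential in $n$. It satisfies Assumption 1 and singleton QSM with $\xi=0$. For an absolute constant $\varepsilon_0>0$, accuracy $\varepsilon_0$ costs $\mathrm{polylog}(n)$ with local rewards and $2^{\Omega(n)}$ with the global reward.*

### 4.4 Beyond QSM

A change to the rewards of $\mathcal M_\theta$ shows that QSM cannot be dropped from Theorem 1.

**Proposition 2.** *For every $\gamma\in(0,1)$ there are $\Delta$ and $\varepsilon_0>0$ such that, for all large $n$, every $\varepsilon_0$-accurate learner for $\Delta$-local instances has cost $2^{\Omega(n)}$, even with local rewards.*

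## 5 Related Work

**Local and Global Rewards.** The closest comparison of the two feedback models is that of Bagnell and Ng (2005), whose lower bound is roughly linear in $n$. Ours is exponential, in a model that constrains optimal values instead of dynamics. Le and Ta (2026) interpolate between local and global rewards in policy gradient estimation. Chen, Jia, Rakhlin and Xie (2025) prove an exponential separation for rewards summed over time, using a high-dimensional generalized linear reward. In Theorem 2 the sum is over agents, and every summand is a bounded-size table with one unknown bit.

**Value Decomposition.** The QSM condition and partition feedback come from Zohar et al. (2022). Separate values for components of a reward were studied by Russell and Zimdars (2003). Singh and Cohn (1998) use sums of selfishly optimized values as upper bounds, and van Seijen et al. (2017) act greedily on such sums. Qu, Wierman and Li (2020) learn approximate stationary points among localized policies under networked dynamics. Theorem 1 gives global near-optimality under different assumptions.

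**Optimistic $Q$-Learning.** Our step sizes and their analysis are due to Jin, Allen-Zhu, Bubeck and Jordan (2018). Dong, Van Roy and Zhou (2019) showed that optimistic $Q$-learning works with a single aggregation that approximately preserves $Q^*$. Switching policies at a random time is a standard device (Kakade and Langford 2002; Ross and Bagnell 2014). We combine these ideas to control many overlapping tables on the team's state distribution.

**Realizability Lower Bounds.** Weisz, Amortila and Szepesvári (2021) and Wang, Wang and Kakade (2021) proved exponential lower bounds when $Q^*$ is linear in known features. Weisz, Szepesvári and György (2022) did so when both $Q^*$ and $V^*$ are linear at reachable states. We use their idea of hiding a rare action while the information in other trajectories shrinks. The additional task here is to do this with bounded-size components that are maximized simultaneously, so that the same instance is easy with local rewards.

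**Expanders and Spread Families.** Lemma 1(c) is a dual form of the null space property of expander matrices (Berinde et al. 2008). Its proof resembles the dual witness construction of Feldman et al. (2007). Part (b) uses the passage to a spread link from work on sunflowers (Alweiss et al. 2021).

## 6 Conclusion and Future Work

We studied teams whose optimal values are local and satisfy QSM at reachable states. For such teams, the worst-case sample complexity is exponential in the number of agents that share a reward signal, and otherwise independent of the size of the team.

Our constants are large, and we have not optimized the powers of $H$. The greedy step of Algorithm 1 is centralized and may be computationally hard, although it separates across agents when all scopes and candidate blocks are singletons. It would be useful to find broader conditions that give the same sample bound with efficient decentralized execution, and to learn the scopes from data.

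## Appendix A: Discussion

**Reachable states.** With local tables and exact singleton QSM, both $Q^*$ and $V^*$ are linear in $O(n)$ known features. Suppose both assumptions were promised on the entire product space. A learner could then discard in advance every tuple of tables that lacks a common maximizer at some state. The monotonic decomposition of Zohar et al. has the same effect, because shared utilities supply a common maximizer.

Such self-consistent classes fall under the linear $Q^*/V^*$ model, for which Du et al. (2021) prove polynomial sample bounds from a scalar reward in the finite-horizon setting. We therefore do not expect, and do not claim, an exponential lower bound under either stronger promise. In $\mathcal M_\theta$, the state reached by protecting $\theta'$ without a payout refutes the hypothesis $\theta'$. The learner cannot know that this state is reachable before trying.

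**Local dynamics.** Theorem 2 has small local states and nonlocal dynamics, and Proposition 1 has large local states and local dynamics. With small local states, local rewards and known bounded-degree dependencies together, the entire model has $O(n)$ parameters. Our lower bounds do not cover that case.

## Appendix B: Missing Proofs

### Proofs for Local Rewards

**Proof of Theorem 1.** An episode has expected length $1+(H-1)+(2H-1)\le3H$. If $T<\chi X$, the claimed bound exceeds $2H$ and is trivial. We therefore assume $T\ge\chi X$. By clipping, we may assume $|q_i|\le H$.

Put $\alpha_k^l=\alpha_l\prod_{j=l+1}^k(1-\alpha_j)$. For $k\ge1$ we have $\sum_{l=1}^k\alpha_k^l=1$, and Lemma 4.1 of Jin et al. (2018) gives
$$\frac1{\sqrt k}\le\sum_{l=1}^k\frac{\alpha_k^l}{\sqrt l}\le\frac2{\sqrt k},\qquad \sum_{l=1}^k(\alpha_k^l)^2\le\frac{2h}k,\qquad \sum_{k\ge l}\alpha_k^l=1+\frac1h .\tag{1}$$

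In Steps 1–3 we fix a block $J$ and omit its subscript. Define
$$q=\sum_{i\in J}q_i,\qquad v(s)=q(s,\pi^*(s)),\qquad \zeta=\xi|J|,\qquad e_t=U_t-q,$$
where $U_t$ is the table at the start of episode $t$. Both $q$ and $e_t$ are functions of $x_J$. The update rule guarantees $-B\le U_t\le B+\eta_1$.

*Step 1: Optimism.* Assumption 1 and the Bellman equation for $Q_J^*$ give, at every reachable state,
$$\big|\,\mathbb E[\hat r_J+\gamma v(s')\mid s,a]-q(s,a)\big|\le2\zeta .\tag{2}$$
Fix an entry $x$. At its $l$-th update, let $\nu_l$ be $\hat r_J+\gamma v(s')$ minus its conditional mean. Set $\nu_l=0$ if that update never occurs. These are martingale differences, each conditionally supported on an interval of length $2B$. By (1) and the Azuma–Hoeffding inequality,
$$\Big|\sum_{l\le k}\alpha_k^l\nu_l\Big|\le2B\sqrt{h\iota/k}\tag{3}$$
fails with probability at most $2e^{-\iota}$. Let $\mathcal E_J$ be the event that (3) holds for all $x$ and all $k\le T$. Then $\Pr(\mathcal E_J^c)\le1/T$.

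Suppose that before episode $t$ the entry $x$ was updated in episodes $t_1,\dots,t_k$, with $k\ge1$. Unroll the updates and apply (1)–(3). On $\mathcal E_J$ we obtain
$$0\le e_t(x)-\gamma\sum_{l\le k}\alpha_k^l\,(W_{t_l}-v)(s'_{t_l})\le6B\sqrt{h\iota/k}+4\zeta .\tag{4}$$
An entry with no updates has $0\le e_t(x)\le2B$. Also, $e_t\ge0$ implies $W_t\ge v$. Induction on $t$ now shows that $e_t\ge0$ and $W_t\ge v$ for all $t$ on $\mathcal E_J$. This step does not use QSM, so it applies to every $J\in\mathcal J$.

*Step 2: Summing the errors.* Let $I_t$ indicate that the color of $J$ is drawn, and let $N=\sum_tI_t$. For the last transition $(s,a,s')$ of episode $t$, put
$$G_t=e_t(s,a),\qquad G_t'=(W_t-v)(s').$$
Sum (4) over the episodes with $I_t=1$, at the entries updated in those episodes. By (1), each $G_t'$ receives total weight at most $\gamma(1+1/h)\le\beta$. On $\mathcal E_J$ these terms are nonnegative, so Cauchy–Schwarz gives
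$$\sum_tI_t(G_t-\beta G_t')\le2BX+12B\sqrt{h\iota XN}+4\zeta N .$$
Off $\mathcal E_J$, the left side is at most $T(4B+\eta_1)$. Take expectations, using $\mathbb EN=T/\chi$ and Jensen's inequality. With $\omega=\sqrt{h\iota\chi X/T}$,
$$\frac\chi T\,\mathbb E\sum_tI_t(G_t-\beta G_t')\le\frac\chi T(2BX+4B+\eta_1)+12B\omega+4\zeta\le20B\omega+6\zeta .\tag{5}$$

*Step 3: Probes telescope.* Now let $J\in\mathcal P$. Condition on the earlier episodes and on $I_t=1$. Imagine that the probe continues forever, and let $(s^j,a^j)$ be the state and action at time $\tau+j$. Put $\delta_j=\mathbb E\,e_t(s^j,a^j)$.

QSM and Assumption 1 give $q(s,a)\le v(s)+3\zeta$ at reachable states. For $j\ge1$ the action $a^j$ maximizes $U_t(s^j,\cdot)$, so
$$(W_t-v)(s^j)\le e_t(s^j,a^j)+3\zeta .$$
Since $\sigma$ is independent of this trajectory,
$$\mathbb E[G_t-\beta G_t']\ge(1-\beta)\sum_{j\ge0}\beta^j(\delta_j-\beta\delta_{j+1})-3\zeta=\frac{\delta_0}{2H}-3\zeta .$$
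The law of $(s^0,a^0)$ is the normalized discounted occupancy measure $d_t$ of $\pi_t$, whichever color is drawn. Combining this with (5),
$$\frac1T\sum_t\mathbb E\,\mathbb E_{d_t}[e_{J,t}]\le40H^2|J|\,\omega+18H\xi|J| .\tag{6}$$

*Step 4: The team's policy.* Let $Z=\sum_{J\in\mathcal J}2B_J\mathbf 1[\mathcal E_J^c]$. Candidates containing a common agent have different colors, so $\mathbb EZ\le2Hn\chi/T\le2H^2n\omega$.

Let $\overline U_t$ be the minimum over partitions in line 1 of the algorithm. At a reachable state, Step 1 and the choice of $\pi_t$ give
$$V^*(s)-\xi n-Z\le\overline U_t(s,\pi^*(s))\le\overline U_t(s,\pi_t(s))\le Q^*(s,\pi_t(s))+\xi n+\sum_{J\in\mathcal P}e_{J,t}(s,\pi_t(s)).$$
The performance difference identity states that
$$V^*(\mu)-V^{\pi_t}(\mu)=H\,\mathbb E_{d_t}\big[V^*(s)-Q^*(s,a)\big].$$
By (6), the expected loss of $\hat\pi$ is therefore at most $42H^3n\omega+20H^2\xi n$. Since $h\le3H$ and $42\sqrt3<75$, the theorem follows. ∎

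### Proofs for the Global Reward

**Proof of Lemma 1.** For a set $S$ of columns, let $\Gamma(S)$ be the set of rows in which some column of $S$ has a one. We use Proposition 6 of Berinde et al. (2008). For $1\le k\le n/2$ and $\epsilon>0$, it provides a $0/1$ matrix with $n$ columns, $O(k\log(n/k)/\epsilon^2)$ rows and exactly $D=O(\log(n/k)/\epsilon)$ ones per column, such that
$$|\Gamma(S)|\ge(1-\epsilon)D|S|\qquad\text{whenever }|S|\le k.\tag{7}$$

*The matrix.* Take $\epsilon=1/(24M)$ and $k=4u$, and write $\ell=\log(n/u)$. Split each row into as few rows as possible with at most $\lceil n/u\rceil$ ones each. This preserves the column weights and (7), and adds at most $uD$ rows. The resulting matrix $\Phi$ has $R$ rows, where
$$D\le C\ell,\qquad R\le Cu\ell,$$
and $C$ depends only on $M$.

Choose an integer $K\ge4$ with $C(1+\log(K+1))\le K/16$, and set $\Lambda=120K^3$. For large $n$ we have $\log\Lambda\le\ell\le\log(2\Lambda)$, so row and column weights are bounded in terms of $M$. Since $K\le e^{\ell/2}$, we also have $R\le Ku\ell/16\le ue^\ell=n$.

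*Parts (a) and (b).* We identify sets with their indicator vectors. Let $m_0=Ku$ and $\rho=m_0/n$. Then $\rho\le1/(120K^2)$ and $\log(1/\rho)\ge\ell/2$.

If $|\theta|=m_0$, then $\Phi\theta$ consists of $R$ nonnegative integers with sum $m_0D$. For any $x\in(0,1)$, there are at most $x^{-m_0D}(1-x)^{-R}$ such vectors. Taking $x=K/(K+1)$ bounds their number by
$$e^{uD}(K+1)^R\le e^{m_0\ell/16}\le\rho^{-m_0/8}.$$
Hence some family $\Theta_0$ on which $\Phi\theta$ is constant contains at least a $\rho^{m_0/8}$ fraction of all $m_0$-sets. For uniform $\theta\in\Theta_0$ and every set $I$,
$$\Pr(I\subseteq\theta)\le\rho^{|I|-m_0/8}.$$

Choose $I$ maximal under inclusion subject to $\Pr(I\subseteq\theta)\ge\rho^{|I|/2}$. The empty set qualifies, and the last display forces $|I|\le m_0/4$. Define
$$\Theta=\{\theta\setminus I:\ \theta\in\Theta_0,\ I\subseteq\theta\},\qquad m=m_0-|I| .$$
Then $2u\le m\le n/6$, and (a) holds.

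By maximality of $I$, a uniform member of $\Theta$ contains a given set $S$ with probability at most $\rho^{|S|/2}$. (The probability is zero if $S$ meets $I$.) A union bound over the $u$-subsets of $p$ proves (b):
$$\Pr(\langle p,\theta\rangle>u)\le\binom{2m}{u}\rho^{u/2}\le\big(2eK\sqrt\rho\big)^u\le2^{-u}.$$

*Part (c).* Start with $S=\operatorname{supp}z$. While some column outside the current set shares more than $3\epsilon D$ rows with that set, add the column. After $j$ additions, as long as $|S|+j\le4u$, (7) gives
$$(1-\epsilon)(|S|+j)\le|S|+(1-3\epsilon)j .$$
Thus $j\le|S|/2\le u$, and the process stops at a set $\overline S$ of size at most $3u$.

By (7), every nonempty $S'\subseteq\overline S$ has at least $2|\Gamma(S')|-D|S'|\ge(1-2\epsilon)D|S'|$ rows that meet exactly one of its columns. Some column of $S'$ therefore has at least $(1-2\epsilon)D$ such rows. Repeatedly placing such a column last, we can order $\overline S$ so that each column has at least $(1-2\epsilon)D$ *new* rows, met by no earlier column.

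Start with $y=0$ and process the columns in this order. For column $i$, give its new rows a common value such that $(\Phi^\top y)_i=z_i$. Later steps do not change this equality. Inductively all entries of $y$ have magnitude at most $2M/D$, because
$$\frac{M+2\epsilon D\cdot 2M/D}{(1-2\epsilon)D}\le\frac{2M}D .$$
For $i\notin\overline S$ we have $z_i=0$ and $|(\Phi^\top y)_i|\le3\epsilon D\cdot2M/D=1/4$.

Round each entry of $y$ to the nearest multiple of $1/(2D)$. Now $\|z-\Phi^\top y\|_\infty\le1/2$. Subtracting $3/(2D)$ from every entry gives $z-\Phi^\top y\in[1,2]^n$. We may take $Y$ to be the multiples of $1/(2D)$ of magnitude at most $(2M+2)/D$, of which there are at most $8M+9$. ∎

**Proof of Lemma 2.** Let $d=36\Lambda$. By Friedman (2008), for all large $n$ there is a $d$-regular graph whose nontrivial eigenvalues have magnitude at most $\lambda=3\sqrt d$. Since $\lambda\le d/2$, its diameter is $O(\log n)$. Moreover, $(\lambda/d)^2=1/(4\Lambda)\le u/(2n)$.

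There are $n$ helpers, so at most $2k$ agents can be protected at level $k$. For the converse, Tanner's (1984) bound says that a set $S$ has at least $|S|/((\lambda/d)^2+|S|/n)$ neighbors. If $|S|\le k$, this is at least
$$\frac{2n}{3k}|S|\ge\Big\lceil\frac n{2k}\Big\rceil|S|,$$
where we used $u\le k\le n/6$. Hall's theorem then assigns disjoint groups of $\lceil n/(2k)\rceil$ neighboring helpers to the members of any set of size at most $k$. All unassigned agents help nobody. ∎

**Proof of Theorem 2.** We use the family $\{\mathcal M_\theta\}_{\theta\in\Theta}$, with closed neighborhoods as scopes. By Lemma 1, stakes and payments take boundedly many values. This gives properties 1 and 2.

*Values and QSM.* Define
$$v_i(s)=\theta_i(w_i+g_i),\qquad q_i(s,a)=\theta_i(w_i+g_ip_i).$$
Each of the three transitions satisfies $\mathbb E[w_i'+g_i']=z_i=g_ip_i/\gamma$. Hence
$$q_i(s,a)=r_i(s)+\gamma\,\mathbb E\,v_i(s'),\qquad q_i(s,a)\le v_i(s).\tag{8}$$

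At a reachable state, consider the productive agents with positive stakes. There are $m$ of them in phase 0. There are at most $u$ in phase 1, since otherwise their stakes would have been paid out. By Lemma 2, some action $\pi^*(s)$ protects exactly these agents. It satisfies $q_i(s,\pi^*(s))=v_i(s)$ for every $i$.

The reachable set is closed under transitions. On it, (8) shows that $q_i$ solves the Bellman equation of $\pi^*$ for $r_i$, and that $\sum_iq_i$ solves the Bellman optimality equation. So $\pi^*$ is optimal, $Q_i^*=q_i$, and exact QSM holds for singletons. Finally, $q_i$ depends only on $s_i$ and the actions of the neighbors of $i$. This proves property 3.

*The lower bound.* Let $\theta$ be uniform in $\Theta$, and consider a learner of cost at most $2^{u-5}$. Let $\hat a$ be an action drawn from its output policy at the initial state $s_0$.

Define a reference environment by the same rules, except that it never pays out. Its global reward is $0$ in phase 1. In phase 0 it is $\langle\Phi^\top y,\theta\rangle=\langle y,\Phi\theta\rangle$, where $y=0$ at the initial state. By Lemma 1(a), the learner's entire interaction with this environment is independent of $\theta$.

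Run the learner there for at most $2^{u-3}$ transitions. Collect the protected sets of its phase-0 actions, together with that of $\hat a$ if it has stopped. Each has size at most $2m$. By Lemma 1(b), the probability that one of them contains more than $u$ productive agents is at most
$$(2^{u-3}+1)2^{-u}\le\tfrac14 .$$
Couple the reference run and the run in $\mathcal M_\theta$ using the same randomness. Outside this event they coincide up to the cutoff, including any resets to visited states.

By Markov's inequality, the run in $\mathcal M_\theta$ exceeds the cutoff with probability at most $1/4$. So with probability at least $1/2$ we have $Q^*(s_0,\hat a)=\langle p,\theta\rangle\le u$. Since $V^*(s_0)=m\ge2u$,
$$\mathbb E\big[V^*(s_0)-Q^*(s_0,\hat a)\big]\ge u/2 .\tag{9}$$

The loss of a policy is at least the expected loss of its first action. After dividing rewards by $M$, some member of the family thus has expected loss at least $n/(4\Lambda M)$. Property 4 follows with $\varepsilon_0=1/(8\Lambda M)$, $c=1/(2\Lambda)$ and $n_0$ large enough. ∎

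### Proofs for the Extensions

**Proof of Corollary 1.** Exact QSM for singletons implies exact QSM for every partition. Run Algorithm 1 with the observed blocks as candidates, so that it uses only their reward totals. Here $X\le\Delta^{(\Delta+1)b}$ and $\chi\le b\Delta^2$, which gives cost $2^{O(b)}$.

For the lower bound, place an independent $b$-agent copy of $\mathcal M_\theta$ on each block, with independent uniform parameters. The product is $\Delta$-local and satisfies exact singleton QSM. For any one copy, the other copies can be treated as the learner's internal randomness. Therefore, if the cost is below $2^{cb}$, (9) shows that the first action loses at least $2\varepsilon_0b$ in that copy in expectation. Optimal values and $Q$-functions add across copies, so the total expected loss is at least $2\varepsilon_0n$. ∎

**Proof of Proposition 1.** Take $\mathcal M_\theta$ with discount $1/2$. Let $L=O(\log n)$ be one more than the diameter of the graph of Lemma 2. Replace each step by $L$ substeps, with discount $2^{-1/L}$. Add to each local state a timer $j\in\{0,\dots,L-1\}$, a recorded action and a buffer.

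At timer $0$, each agent receives its original reward and records its action. At other times rewards are zero and actions are ignored. Each agent copies into its buffer the original local states, recorded actions and buffer contents of its closed neighborhood. At timer $L-1$, the states in that neighborhood contain the whole original pair $(s,a)$. The agent then draws its next original local state from the corresponding marginal of $\mathcal M_\theta$ and clears its records. The next local states in $\mathcal M_\theta$ are conditionally independent, so this reproduces the original kernel with dynamics of the required form.

At timer $0$, the component $Q_i^*$ is unchanged. At timer $j\ge1$, it equals $2^{j/L}\theta_ig_ip_i/M$, where $p$ is computed from the recorded actions. Thus exact singleton QSM holds. Assumption 1 holds with $\xi=0$ if $\phi_i$ consists of the original local state, the timer and the neighbors' recorded actions. Since $X=O(L)$, $H=O(L)$ and $\chi=O(1)$, Theorem 1 gives cost $\mathrm{polylog}(n)$.

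A learner for this environment can be simulated in $\mathcal M_\theta$ with no more transitions. The loss of its first action is the same in both, so (9) gives the lower bound. ∎

**Proof of Proposition 2.** Keep the transitions and phase-1 rewards of $\mathcal M_\theta$. Pad $\Phi$ with zero rows so that it has $n$ rows, and set $F=2M+3$. In phase 0 use the rewards
$$r_i(s,a)=w_ip_i-F\,\big|(\Phi p-\Phi\theta)_i\big| .$$
By Lemma 1(a), these do not depend on the choice of $\theta\in\Theta$. They are bounded by a constant depending only on $\gamma$, by which we divide at the end.

Keep $v_i=\theta_i(w_i+g_i)$ and define $q_i=r_i+\theta_ig_ip_i$. As before, $q_i=r_i+\gamma\,\mathbb E\,v_i(s')$. At a reachable phase-0 state we have $w=\Phi^\top y$ with $\|y\|_\infty\le F-1$, so
$$\sum_i(q_i-v_i)=\langle y,\Phi(p-\theta)\rangle-F\|\Phi(p-\theta)\|_1-\sum_i\theta_ig_i(1-p_i)\le0 .$$
Equality requires $p\ge\theta$ and $\Phi p=\Phi\theta$, and hence $p=\theta$. This protected set is attainable by Lemma 2, and it gives $q_i=v_i$ for every $i$. Phase 1 is as in Theorem 2. It follows that $Q_i^*=q_i$ for every optimal policy.

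The function $q_i$ depends on $s_i$, on the actions of the neighbors of $i$, and on the actions of the neighbors of the agents in row $i$ of $\Phi$. Degrees, row weights and column weights are bounded, so the instance is $\Delta$-local for a constant $\Delta$.

In the reference environment, every local reward is now independent of $\theta$. Also $V^*(s_0)=m$ and $Q^*(s_0,a)\le\langle p,\theta\rangle$. The proof of (9) therefore applies to a learner that observes all local rewards. ∎
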